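# Linear classifiers are nearly optimal for hidden variable sources: a proof without margins

Claude

*Autonomous unpublished manuscript*

**Abstract** Bshouty and Long studied sources in which the class influences the features through $k$ conditionally independent hidden variables. They proved that, if each hidden variable affects enough features, some linear classifier has error rate $\mathrm{opt}+o(\mathrm{opt})$, where $\mathrm{opt}$ is the Bayes error rate. We give a short, elementary proof. One pointwise inequality replaces their separate analyses of large and small margins, and neither a tail bound nor a modified source is needed. The proof also saves a factor of $\log(1/\mathrm{opt})$ in the number of features. A few more lines give their hinge loss bound, with a saving of $1/\mathrm{opt}^2$.

**Keywords** Learning theory · Linear classification · Hidden variables · Plug-in rules

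## 1 Introduction

Features often move together for reasons that the class label does not fully explain. Among patients with the same diagnosis, for instance, those whose liver is involved will have abnormal results on a whole panel of tests. A natural model places a hidden variable behind each such group of features, and lets the class act only on the hidden variables.

The best classifier for a source of this kind is in general not linear. Bshouty and Long (2012, Theorem 1) showed that a linear classifier nevertheless achieves error $\mathrm{opt}+o(\mathrm{opt})$, provided that each of the $k$ hidden variables has an effect of size $\beta$ on at least

$$m=\omega\left(\frac{k\log^2(k/\mathrm{opt})\log(1/\mathrm{opt})}{\beta^2}\right)\tag{1}$$

features. In this paper, we give a simpler proof of their theorem, which does not need the factor $\log(1/\mathrm{opt})$ in (1).

The idea is as follows. Like Bshouty and Long, we estimate each hidden variable by a linear function of the features, and substitute the estimates into the log-odds of the class. Suppose that this changes the log-odds by $Z$. We can then be led to the less likely label only if the probabilities of the two labels are within a factor $e^{|Z|}$ of each other. So, whatever the margin, our chance of a mistake is at most $e^{|Z|}$ times the best possible. Since $Z$ is a sum of small independent terms, the expectation of $e^{|Z|}$ is close to 1.

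## 2 Definitions

### 2.1 The structure of the source

A *hidden variable model* consists of a label $Y$, hidden variables $\mathbf H=(H_1,\dots,H_k)$ and observed variables $\mathbf X=(X_{ij})_{i\le k,\,j\le m_i}$, all with values in $\{-1,1\}$. Given $Y$, the $H_i$ are independent. Given $Y$ and $\mathbf H$, the $X_{ij}$ are independent, and the distribution of $X_{ij}$ depends only on $H_i$.

**Definition 1** ($\beta$-effect) For $\beta>0$, the variable $H_i$ *$\beta$-affects* $X_{ij}$ if

$$\Pr(X_{ij}=1\mid H_i=1)-\Pr(X_{ij}=1\mid H_i=-1)>\beta .$$

A *linear classifier* is the sign of an affine function of $\mathbf X$, with $\operatorname{sign}(0)=1$. The Bayes error rate $\mathrm{opt}$ is the minimum of $\Pr(g(\mathbf X)\ne Y)$ over all classifiers $g$, so $\mathrm{opt}\le 1/2$. As (1) presupposes, $\mathrm{opt}>0$. In particular, both labels have positive probability.

Write $p_i(t\mid y)=\Pr(H_i=t\mid Y=y)$, so that the joint distribution of $Y$ and $\mathbf H$ is

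$$p(y,\mathbf h)=\Pr(Y=y)\prod_{i=1}^k p_i(h_i\mid y).$$

Let $\mathbf E_{\mathbf h}$ denote expectation over $\mathbf X$ when it is generated from the hidden values $\mathbf h$. Since $\mathbf X$ and $Y$ are independent given $\mathbf H$, every classifier $g$ satisfies

$$\Pr(g(\mathbf X)\neq Y)=\sum_{\mathbf h}\mathbf E_{\mathbf h}\,p(-g(\mathbf X),\mathbf h),\qquad\text{and hence}\qquad \mathrm{opt}\ge\sum_{\mathbf h}\min_y p(y,\mathbf h).\tag{2}$$

### 2.2 A probability tool

We use one standard calculation with exponential moments.

**Lemma 1** *Let $0<\sigma\le1$, and let $Z$ be a sum of $n$ independent random variables, each with mean zero and absolute value at most $\sigma/\sqrt n$. Then $\mathbf E\,e^{|Z|}\le 6^\sigma$.*

*Proof* Since $e^u\le1+u+u^2$ for $|u|\le1$, independence gives $\mathbf E\,e^{\pm Z/\sigma}\le(1+1/n)^n\le e$. By Jensen's inequality,

$$\mathbf E\,e^{|Z|}\le\big(\mathbf E\,e^{|Z|/\sigma}\big)^\sigma\le\big(\mathbf E\,e^{Z/\sigma}+\mathbf E\,e^{-Z/\sigma}\big)^\sigma\le(2e)^\sigma\le 6^\sigma.\qquad\square$$

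## 3 Linear approximation

The following theorem contains that of Bshouty and Long, because (1) implies the condition on $m$ in its last sentence.

**Theorem 1** *Suppose that each hidden variable $\beta$-affects at least $m$ observed variables. If $0<\epsilon\le1/2$ and*

$$\sigma:=\frac{2\ln(k/\epsilon)}{\beta}\sqrt{\frac km}\le1,$$

*then there is a linear classifier $f$ with*

$$\Pr(f(\mathbf X)\ne Y)\le6^\sigma(\mathrm{opt}+2\epsilon).\tag{3}$$

*In particular, if $m=\omega\big(k\log^2(k/\mathrm{opt})/\beta^2\big)$, then some linear classifier has error rate $\mathrm{opt}+o(\mathrm{opt})$.*

Tiny probabilities would produce huge weights, so we round them up. We do not renormalize, because the result will only be used as an upper bound on $p$.

**Definition 2** ($q$ and $L$) Let

$$q_i(t\mid y)=\max\{p_i(t\mid y),\,\epsilon/k\},\qquad q(y,\mathbf h)=\Pr(Y=y)\prod_{i=1}^kq_i(h_i\mid y),\qquad L(\mathbf h)=\ln\frac{q(1,\mathbf h)}{q(-1,\mathbf h)}.$$

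**Lemma 2** *The total mass of $q$ is at most $1+2\epsilon$, and $\sum_{\mathbf h}\min_yq(y,\mathbf h)\le\mathrm{opt}+2\epsilon$.*

*Proof* For each $i$ and $y$, at most one of $p_i(1\mid y)$ and $p_i(-1\mid y)$ is raised, and by at most $\epsilon/k$. So the total mass of $q$ is at most $(1+\epsilon/k)^k\le e^\epsilon\le1+2\epsilon$. Thus $q-p$ is nonnegative with total mass at most $2\epsilon$, and adding it to $p$ raises the sum of minima in (2) by at most $2\epsilon$. □

Up to an additive constant, $L(\mathbf h)$ is the sum of the terms $\ln\big(q_i(h_i\mid1)/q_i(h_i\mid-1)\big)$. Each term has absolute value at most $\ln(k/\epsilon)$ and, like any function of $h_i\in\{-1,1\}$, is affine. Therefore

$$L(\mathbf h)=w_0+\sum_{i=1}^kw_ih_i,\qquad\text{where } |w_i|\le\ln(k/\epsilon)\text{ for }i\ge1 .$$

Number the observed variables so that $H_i$ $\beta$-affects $X_{i1},\dots,X_{im}$. For $j\le m$, Definition 1 says that $\mathbf E_{\mathbf h}X_{ij}=a_{ij}+b_{ij}h_i$ for constants $a_{ij}$ and $b_{ij}$ with $b_{ij}>\beta$. Solving for $h_i$ and averaging over $j$ leads to our classifier.

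**Definition 3** ($S$ and $f$) Let

$$S(\mathbf X)=w_0+\sum_{i=1}^k\frac{w_i}{m}\sum_{j=1}^m\frac{X_{ij}-a_{ij}}{b_{ij}},\qquad f(\mathbf X)=\operatorname{sign}S(\mathbf X).$$

The next inequality takes the place of a margin analysis.

**Lemma 3** *For all $\mathbf x$ and $\mathbf h$,*

$$q(-f(\mathbf x),\mathbf h)\le e^{|S(\mathbf x)-L(\mathbf h)|}\min_yq(y,\mathbf h).$$

*Proof* Let $s=f(\mathbf x)$. If the minimum is attained at $y=-s$, there is nothing to prove. If it is attained at $y=s$, we use $sS(\mathbf x)\ge0$ to get

$$\ln\frac{q(-s,\mathbf h)}{q(s,\mathbf h)}=-sL(\mathbf h)\le s\big(S(\mathbf x)-L(\mathbf h)\big)\le|S(\mathbf x)-L(\mathbf h)|.\qquad\square$$

*Proof of Theorem 1* When $\mathbf X$ is generated from $\mathbf h$, the difference

$$S(\mathbf X)-L(\mathbf h)=\sum_{i=1}^k\sum_{j=1}^m\frac{w_i}{m\,b_{ij}}\big(X_{ij}-\mathbf E_{\mathbf h}X_{ij}\big)$$

is a sum of $km$ independent terms. Each has mean zero and absolute value at most $2\ln(k/\epsilon)/(m\beta)=\sigma/\sqrt{km}$. By Lemma 1,

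$$\mathbf E_{\mathbf h}\,e^{|S(\mathbf X)-L(\mathbf h)|}\le6^\sigma.\tag{4}$$

Applying first (2) with $p\le q$, then Lemma 3 with (4), and finally Lemma 2, we obtain (3):

$$\Pr(f(\mathbf X)\ne Y)\le\sum_{\mathbf h}\mathbf E_{\mathbf h}\,q(-f(\mathbf X),\mathbf h)\le6^\sigma\sum_{\mathbf h}\min_yq(y,\mathbf h)\le6^\sigma(\mathrm{opt}+2\epsilon).$$

For the last claim, write $m=Rk\ln^2(k/\mathrm{opt})/\beta^2$ with $R\to\infty$, and take $\epsilon=\mathrm{opt}/R$. Since $k/\mathrm{opt}\ge2$, we have $\sigma\le2(1+\log_2R)/\sqrt R\to0$. The bound (3) becomes $6^\sigma(1+2/R)\,\mathrm{opt}=\mathrm{opt}+o(\mathrm{opt})$. □

The relative excess error is bounded in terms of $R$ alone, so the conclusion holds whether or not $\mathrm{opt}$ tends to zero.

## 4 A convex loss bound

The same function $S$ has small hinge loss $\ell(z)=\max\{1-z,0\}$. Bshouty and Long (2012, Theorem 3) obtained expected hinge loss $O(\mathrm{opt}\log(1/\mathrm{opt}))$ under the condition

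$$m=\Omega\left(\frac{k\ln^2(k/(\beta\,\mathrm{opt}))}{\beta^2\,\mathrm{opt}^2}\right).$$

Using (4), we can remove the factor $1/\mathrm{opt}^2$.

**Theorem 2** *Suppose that each hidden variable $\beta$-affects at least $m\ge4k\ln^2(k/\mathrm{opt})/\beta^2$ observed variables. Then there is an affine function $S$ with*

$$\mathbf E\,\ell(YS(\mathbf X))\le\big(3\ln(1/\mathrm{opt})+30\big)\,\mathrm{opt}.$$

*Proof* Use the construction of Section 3 with $\epsilon=\mathrm{opt}$, so that $\sigma\le1$. For every $c\ge0$, the inequality $1+u\le e^u$ gives $\ell(z)\le c+e^{-c-z}$. Also, $q(y,\mathbf h)e^{-yL(\mathbf h)}=q(-y,\mathbf h)$. Together with $p\le q$ and (4), these facts give

$$p(y,\mathbf h)\,\mathbf E_{\mathbf h}\,\ell(yS(\mathbf X))\le c\,q(y,\mathbf h)+6e^{-c}\,q(-y,\mathbf h).$$

For each $\mathbf h$, take $c=0$ for a label that maximizes $q(y,\mathbf h)$, and $c=\ln(1/\mathrm{opt})$ for the other label. Summing over $y$ and $\mathbf h$,

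$$\mathbf E\,\ell(YS(\mathbf X))\le\big(6+\ln(1/\mathrm{opt})\big)\sum_{\mathbf h}\min_yq(y,\mathbf h)+6\,\mathrm{opt}\sum_{\mathbf h}\max_yq(y,\mathbf h).$$

By Lemma 2, the first sum is at most $3\,\mathrm{opt}$ and the second is at most 2. □

## 5 Some related work

The only earlier treatment of the theorem that we know of is that of Bshouty and Long (2012), a preliminary version of which appeared in 2009. We have kept three of their ideas:

- substituting unbiased linear estimates of the hidden variables into the log-odds;
- bounding the weights by keeping probabilities above roughly $\epsilon/k$;
- comparing with a classifier that sees $\mathbf H$.

The difference lies in the analysis. They first pass to a second source, built by randomly flipping the label and the hidden variables, and control its total variation distance from the original. They then divide the values of $\mathbf h$ according to their margin $\rho(\mathbf h)$. Large margins are handled with a Hoeffding tail bound, and small margins with the observation that any classifier is within a factor $e^{\rho(\mathbf h)}$ of optimal. Finally, the dividing line is sent slowly to zero.

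Our Lemma 3 is a relative of their small-margin observation, with the estimation error in the exponent in place of the margin. This change makes it useful for every $\mathbf h$, so the large-margin case, the tail bound and the dividing line all disappear. So does the last factor of (1), which served to push the tail probability below $\mathrm{opt}^2$. The second source is replaced by the inequality $p\le q$.

The other ingredients are classical. The linearity of the log-odds for conditionally independent binary variables can be found in Duda et al. (2000). Lemma 1 uses the exponential moment method familiar from Hoeffding (1963), and raising small probabilities is a common form of smoothing. The general principle behind Lemma 3, that accurate discriminant functions give nearly optimal decisions, is also well established (Anoulova et al. 1996; Devroye et al. 1996; Palmer and Goldberg 2006).

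Linear classifiers have been analyzed for other hidden variable sources as well. Bing and Wegkamp (2022) treat Gaussian latent factors, and likewise compare with a classifier that observes the factors. Garnier-Brun et al. (2026) use the replica method to study linear prediction of the root of a binary broadcast tree from its leaves.

## 6 Conclusion

The near-optimality of linear classifiers for these sources comes down to two facts. An error $Z$ in the log-odds costs at most a factor $e^{|Z|}$ in the error rate, and this factor has mean close to 1 when the hidden variables affect many features. The observed variables enter the analysis only through (2) and (4). The argument therefore extends to real-valued or dependent features, as long as they are independent of $Y$ given $\mathbf H$ and some affine $S$ satisfies (4).

Bshouty and Long asked for the best possible dependence of $m$ on $\mathrm{opt}$. For fixed $k$ and $\beta$, Theorem 1 lowers the sufficient growth rate from $\omega(\log^3(1/\mathrm{opt}))$ to $\omega(\log^2(1/\mathrm{opt}))$. We do not know whether it can be lowered further.
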